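\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill$\Box$}

\begin{document}

\title{A Short Regret Analysis of Channel and Rate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combes and Proutiere showed that a transmitter can learn its best (channel, rate) pair with a regret whose leading term does not grow with the number of rates. We give a short, self-contained proof of their finite-time bound for the CRS-T algorithm. Two applications of Ville's maximal inequality produce two random variables, and the regret is bounded in terms of these on every sample path. The main observation is that the distances by which the confidence intervals miss the true throughputs, summed over all rounds, have bounded expectation. The proof needs neither peeling nor concentration at stopping times, and it removes the $\log\log T$ term from the bound. The same two variables give a brief proof of the regret bound for their second algorithm, KL-UCB-U.
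\end{abstract}

\section{Introduction}

A radio link with $C$ channels and $K$ coding rates has $CK$ ways of sending each packet, and acknowledgements may be its only means of comparing them. Combes and Proutiere \cite{CP} treated this as a Multi-Armed Bandit (MAB) problem with structure: on each channel, the throughput first increases and then decreases with the rate. Their CRS-T algorithm runs a test on each channel to locate the best rate, and lets the winning rates compete through their KL-UCB indexes. The main upper bound proved in their paper \cite[Theorem 6]{CP} states that at most three rates per channel contribute to the $\log T$ term of the regret. The remainder is $\Gamma_\epsilon(\Delta^{-2}+\log\log T)$, where $\Delta$ is the smallest throughput gap between adjacent rates and $\Gamma_\epsilon$ is independent of the success probabilities.

The proof in \cite{CP} bounds the expected sizes of five kinds of random sets of rounds, and it imports two results. One is the self-normalized inequality of Garivier and Capp\'e \cite{GC}, obtained by peeling, which counts the rounds where a confidence interval fails. The other is a deviation lemma for random sets of rounds, from the analysis in \cite{OSUB}, which is applied three times.

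Both can be avoided. Instead of counting the failures of the confidence intervals, we add up the distances by which they fail. Since the likelihood is log-concave, a single mixture martingale controls these distances at all sample sizes. A second supermartingale controls how long an interval can stay close to a wrong value. Neither estimate involves the algorithm, whose analysis then becomes a deterministic count.

{\it Contributions.}
\begin{itemize}
\item We prove the CRS-T bound with the same leading constant and with remainder $\Gamma_\epsilon\Delta^{-2}$, where $\Gamma_\epsilon$ is independent of the success probabilities (Theorem~\ref{th:crs}). The only outside results used are the inequalities of Ville and Pinsker.
\item From the same two estimates we derive the regret bound for KL-UCB-U \cite[Theorem 7]{CP}, for whose proof \cite{CP} refers to \cite{OSUB} (Theorem~\ref{th:u}).
\end{itemize}
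The regret lower bounds of \cite{CP} are separate results, which we neither use nor reprove.

{\it Paper organization.} Section~\ref{sec:rel} reviews earlier analyses and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:algo} describes the algorithms and states their guarantees. Complete proofs are in the appendix, which ends with the two deviation lemmas.

\section{Related work}\label{sec:rel}

We know of no analysis of CRS-T other than that of \cite{CP}. From it we keep the case distinction dictated by the algorithm (whether a test has passed, and whether the leader is correct), as well as the use of a midpoint to analyze a failed test.

KL-UCB-U is a variant of OSUB \cite{OSUB}, and we follow that paper in splitting the rounds according to the leader. Trinh et al.\ \cite{UTS} use the same split for unimodal Thompson sampling, and observe that any forcing period $\gamma\ge2$ suffices there. Saber, M\'enard and Maillard \cite{SMM} give a concise analysis of a different algorithm, IMED-UB. They combine pathwise inequalities between sample counts with an imported boundary-crossing theorem.

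For unstructured bandits, KL-UCB has short analyses without peeling; see Honda \cite{Honda} and Lattimore and Szepesv\'ari \cite[Chapter 10]{LS}. These allow the optimal index to fall short by some $\delta$, and take a union bound over sample sizes at a cost of order $\delta^{-2}$ or more. We also allow a shortfall. Here, however, $\delta$ must be smaller than the gaps between channels, which $\Delta$ does not control, so that cost does not fit in the required remainder.

Two further devices are borrowed. Bounding the number of selections pathwise by random times appears in \cite{Lat}. Charging regret to the amount by which the optimal index underestimates its mean is familiar from minimax analyses \cite{BL,MG}, where that amount is controlled by peeling. We control it in Lemma~\ref{lem:miss} with the classical mixture martingale of Ville \cite{Ville} and Robbins \cite{Rob}. To our knowledge, the log-concavity step that turns this martingale into a bound on the distance is new. Lemma~\ref{lem:exit} is a version of Chernoff's method \cite{Ch} with constants uniform in the parameters.

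\section{Models}\label{sec:model}

\subsection{Channels, rates and regret}

We use the slotted MAB model of \cite{CP}. There are $C\ge1$ channels and $K\ge2$ rates $0<r_1<\dots<r_K$. For a pair $a=(c,k)$, write $r_a=r_k$. The $i$-th use of $a$ earns $r_aX_a(i)$, where the $X_a(i)$, $i\ge1$, are i.i.d.\ Bernoulli variables with unknown mean $\theta_a\in[0,1]$. The throughput of $a$ is $\mu_a=r_a\theta_a$. A unique pair $a^\star=(c^\star,k^\star)$ attains the largest throughput $\mu^\star$, and $g_a=\mu^\star-\mu_a$ is the {\it cost} of selecting $a$. With $t_a(n)$ the number of selections of $a$ in the first $n$ rounds, the regret is
\[
R(T)=\EE\Big[\sum_a g_a\,t_a(T)\Big].
\]

\subsection{Structural properties}

{\it Unimodality} means that on every channel $c$, the map $k\mapsto\mu_{ck}$ increases strictly up to some $k_c^\star$ and decreases strictly afterwards. We then write $a_c=(c,k_c^\star)$. Two pairs are {\it adjacent} if they have the same channel and consecutive rates. Let $V_c$ consist of $a_c$ and the pairs adjacent to it, and let $\Delta>0$ be the minimum of $|\mu_a-\mu_b|$ over adjacent $a,b$.

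{\it Graphical unimodality} refers to a known directed graph on the pairs. Let ${\cal N}(a)$ consist of $a$ and its out-neighbors. The requirement is that for each $a\ne a^\star$, some pair in ${\cal N}(a)$ has a larger throughput than $a$.

In \cite{CP}, $\theta_{ck}$ is also assumed to be non-increasing in $k$. We do not need this.

\subsection{Confidence intervals}

Let $I(p,x)=p\log\frac px+(1-p)\log\frac{1-p}{1-x}$, with the usual boundary conventions and with $I(p,x)=\infty$ for $x\notin[0,1]$. Pinsker's inequality states that $I(p,x)\ge2(p-x)^2$. If $\hat\theta_{a,s}$ is the average of $X_a(1),\dots,X_a(s)$, the confidence interval at level $z\ge0$ is
\[
J_a(s,z)=\{q\in[0,r_a]:\ s\,I(\hat\theta_{a,s},q/r_a)\le z\}.
\]
The algorithms use the levels $f(n)=\log n+3\log\log n$. This expression is positive only for $n\ge3$, so we set $f(1)=f(2)=f(3)$. We write $\hat\mu_a(n)=r_a\hat\theta_{a,t_a(n)}$ for the empirical throughput, and
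\[
[\underline q_a(n),q_a(n)]=J_a(t_a(n),f(n)).
\]

\section{Algorithms}\label{sec:algo}

Both algorithms are those of \cite{CP}. Each begins by selecting every pair once. Ties and unspecified choices may be resolved in any way.

\subsection{The CRS-T algorithm}

The {\it leader} of channel $c$ after round $n$ is the pair $l$ on that channel with the largest $\hat\mu_l(n)$. The channel {\it passes its test} if $\underline q_l(n)\ge q_b(n)$ for every $b$ adjacent to $l$.

\begin{quote}
{\bf Algorithm 1} CRS-T. In round $n+1>CK$:
\begin{itemize}
\item ({\it Test round.}) If some channel fails its test, take such a channel. Among its leader and the adjacent pairs, select one with the smallest $t_a(n)$.
\item ({\it Index round.}) Otherwise, among the $C$ leaders, select one with the largest $q_a(n)$.
\end{itemize}
\end{quote}

Let $\tilde\mu_c$ be the midpoint between $\mu_{a_c}$ and the largest throughput of a pair adjacent to $a_c$. Define
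\begin{equation}\label{eq:tau}
\tau_c=\min\Big\{\min_{a\in V_c}I\big(\theta_a,\tilde\mu_c/r_a\big),\ I\big(\theta_{a_c},\mu^\star/r_{a_c}\big)\Big\},
\qquad
c^{\text{CRS-T}}(\theta)=\sum_{c=1}^C\frac1{\tau_c}\sum_{a\in V_c}g_a,
\end{equation}
where the last entry of the minimum is omitted for $c=c^\star$.

\medskip
\begin{theorem}\label{th:crs}
For every $\epsilon>0$ there is a constant $\Gamma_\epsilon$, depending only on $\epsilon$, $C$, $K$ and the rates, such that for every unimodal $\theta$ and every $T\ge1$, CRS-T satisfies
\[
R(T)\le(1+\epsilon)\,c^{\text{\rm CRS-T}}(\theta)\log T+\Gamma_\epsilon\Delta^{-2}.
\]
\end{theorem}

\medskip
This is \cite[Theorem 6]{CP} without its additional term $\Gamma_\epsilon\log\log T$.

\medskip
\begin{remark}
The formula printed in \cite{CP} keeps the last entry of the minimum for $c=c^\star$ too. That entry is zero, which would make the bound infinite, so (\ref{eq:tau}) is the intended and stronger reading. Also, the final step of the proof in \cite{CP} uses a tolerance whose dependence on $\theta$ is not tracked. In our proof, Lemma~\ref{lem:exit} supplies the stated uniformity of $\Gamma_\epsilon$.
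\end{remark}

\subsection{The KL-UCB-U algorithm}

The {\it global leader} $l(n)$ maximizes $\hat\mu_a(n)$ over all pairs; for $n<CK$ it may be defined arbitrarily. Let $v(n)$ count the times $1\le n'\le n$ with $l(n')=l(n)$. Fix an integer $\gamma\ge2$. (In \cite{CP}, $\gamma$ is the largest size of a neighborhood.)

\begin{quote}
{\bf Algorithm 2} KL-UCB-U. In round $n+1>CK$:
\begin{itemize}
\item ({\it Forced round.}) If $\gamma$ divides $v(n)-1$, select $l(n)$.
\item Otherwise, select $a\in{\cal N}(l(n))$ with the largest index $\max J_a(t_a(n),f(v(n)))$.
\end{itemize}
\end{quote}

\begin{theorem}\label{th:u}
For every graphically unimodal $\theta$, KL-UCB-U satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le c_{GU}(\theta)=\sum_{a\in{\cal N}(a^\star)\setminus\{a^\star\}}\frac{g_a}{I(\theta_a,\mu^\star/r_a)}.
\]
\end{theorem}

\medskip
Pairs with $r_a<\mu^\star$ contribute zero to the sum, so this is the constant of \cite[Theorem 7]{CP}.

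\section{Conclusion}

The guarantees for CRS-T and KL-UCB-U follow from two properties of a single Bernoulli sequence. Its confidence intervals miss the mean by a small total distance, and they move away from any wrong value at the speed set by the divergence. Both properties hold for all sample sizes at once, so the adaptive sampling of the algorithms requires no further probabilistic argument.

\appendix

\section*{Proof of Theorem \ref{th:crs}}

Rescaling the rates changes no decision, so we take $r_K=1$. Then all costs, and $\Delta$, are at most $1$. Fix $0<\xi\le r_1/2$, and let $\eta=\eta(\xi)$ be given by Lemma~\ref{lem:exit}.

\medskip\noindent
\underline{Two random variables.} Define
\[
e_n=\max_a\,\sup_{s\ge1}\,\dist\big(\mu_a,J_a(s,f(n))\big),\qquad W=\sum_{n\ge1}e_n .
\]
Lemma~\ref{lem:miss} gives
\begin{equation}\label{eq:W}
\EE[W]\le CK\sum_{n\ge1}(1+f(n))e^{-f(n)}<\infty,
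\end{equation}
since the terms of the series are $O(1/(n\log^2n))$.

A {\it target} for $a$ is a fixed real number $m\ne\mu_a$. An interval of $a$ {\it approaches} $m$ if it contains a point $q$ with $(q-\mu_a)/(m-\mu_a)\ge1-\eta$. This includes any interval with a point at or beyond $m$, as seen from $\mu_a$. Give each pair $a=(c,k)$ the targets $\mu_a\pm\Delta/2$, $\tilde\mu_c$ and, if $a\ne a^\star$, $\mu^\star$. Apply Lemma~\ref{lem:exit} to each target with $x=m/r_a$, and let $Z$ be the sum of the resulting variables. Then $\EE[Z]\le4CK/\eta$. As $r_a\le1$, for all these targets and all $s,z$,
\begin{equation}\label{eq:Z}
J_a(s,z)\text{ approaches }m\ \Longrightarrow\ s\le\frac{z+Z}{1-\xi}\,\max\Big\{\frac1{I(\theta_a,m/r_a)},\ \frac{\xi}{|m-\mu_a|}\Big\}.
\end{equation}
Taking $z=0$, and using Pinsker's inequality, $\xi\le1/2$ and $|m-\mu_a|\le1$, we get
\begin{equation}\label{eq:Z0}
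\hat\mu_a(n)\text{ is at or beyond }m\ \Longrightarrow\ t_a(n)\le Z/(m-\mu_a)^2 .
\end{equation}

\noindent
\underline{A bound on $\tau_c$.} Let $\delta_c=\mu_{a_c}-\tilde\mu_c\le\mu_{a_c}/2$. For $p/2\le x<p$ we have $I(p,x)\le p\log(p/x)\le2(p-x)$. Applied to $a_c$, this gives
\begin{equation}\label{eq:delta}
\tau_c\le2\delta_c/r_1\le\delta_c/\xi .
\end{equation}
A pair adjacent to $a_c$ costs at least $2\delta_c$, so (\ref{eq:delta}) also shows that $c^{\text{CRS-T}}(\theta)\ge Cr_1$.

\medskip\noindent
\underline{Counting the selections.} Put $H=(f(T)+Z)/(1-\xi)$. Suppose that round $n+1$, with $CK\le n<T$, selects a pair $a\ne a^\star$ on channel $c$. Let $s=t_a(n)$.

\smallskip\noindent
{\it (i) Test round with leader $l\ne a_c$.} Some $b$ adjacent to $l$ has $\mu_b\ge\mu_l+\Delta$, although $\hat\mu_b(n)\le\hat\mu_l(n)$. So one of these two estimates is off by at least $\Delta/2$. Both pairs have at least $s$ samples, and (\ref{eq:Z0}) gives $s\le4Z/\Delta^2$.

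\smallskip\noindent
{\it (ii) Test round with leader $a_c$.} Here $a\in V_c$. Since the test fails, either $\underline q_{a_c}(n)\le\tilde\mu_c$, or $q_b(n)\ge\tilde\mu_c$ for some $b$ adjacent to $a_c$. So the interval of some pair in $V_c$ approaches $\tilde\mu_c$. That pair has at least $s$ samples, and its throughput is at distance at least $\delta_c$ from $\tilde\mu_c$. By (\ref{eq:Z}) and (\ref{eq:delta}), $s\le H/\tau_c$.

\smallskip\noindent
{\it (iii) Index round with $e_n<\min\{\Delta/2,\eta g_a\}$.} For every leader $l$ and every $b$ adjacent to it,
\[
\mu_l\ge\underline q_l(n)-e_n\ge q_b(n)-e_n\ge\mu_b-2e_n>\mu_b-\Delta,
\]
which forces $\mu_l>\mu_b$. By unimodality, the leaders are therefore $a_1,\dots,a_C$. Hence $a=a_c$, and
\[
q_a(n)\ge q_{a^\star}(n)\ge\mu^\star-e_n>\mu^\star-\eta g_a .
\]
The interval of $a$ thus approaches $\mu^\star$, and (\ref{eq:Z}) gives $s\le H(1/\tau_c+\xi/g_a)$.

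\smallskip\noindent
{\it (iv) Any other index round.} Its cost satisfies $g_a\le(2/\Delta+1/\eta)\,e_n$.

\smallskip
Different selections of $a$ have different values of $s\ge1$, so at most $B$ of them satisfy $s\le B$. Adding the costs of the initialization, of (i), of (ii) and (iii) together, and of (iv), we obtain
\[
\sum_ag_at_a(T)\le CK+\frac{4CKZ}{\Delta^2}+\big(c^{\text{CRS-T}}(\theta)+C\xi\big)H+\Big(\frac2\Delta+\frac1\eta\Big)W .
\]

\noindent
\underline{Taking expectations.} Choose $\xi$ so small that $\rho=(1+\xi/r_1)/(1-\xi)<1+\epsilon$. Using $C\le c^{\text{CRS-T}}(\theta)/r_1$ and the bounds on $\EE[W]$ and $\EE[Z]$,
\[
R(T)\le\rho\,c^{\text{CRS-T}}(\theta)\big(f(T)+4CK/\eta\big)+\Gamma'\Delta^{-2},
\]
with $\Gamma'$ independent of $\theta$ and $T$. There is a $T_0$, also independent of $\theta$, such that $\rho\,(f(T)+4CK/\eta)\le(1+\epsilon)\log T$ for $T\ge T_0$. For $T<T_0$ we have $R(T)\le T_0\le T_0\Delta^{-2}$. The theorem follows with $\Gamma_\epsilon=\Gamma'+T_0$. \ep

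\section*{Proof of Theorem \ref{th:u}}

Again take $r_K=1$. Choose $\delta>0$ such that every $l\ne a^\star$ has a neighbor with throughput at least $\mu_l+3\delta$. Define $\xi,\eta,e_n,W,Z,H$ as above, now with the targets $\mu_a+\delta$ and, if $a\ne a^\star$, $\mu^\star$. Then (\ref{eq:W})--(\ref{eq:Z0}) still hold. Group the rounds $CK+1,\dots,T$ by their global leader. Within a group, the counter $v=v(n)$ takes distinct consecutive values, the first of which is at most $CK$.

\medskip\noindent
\underline{Rounds led by $a^\star$.} A selected pair $a\ne a^\star$ lies in ${\cal N}(a^\star)$ and has index at least $\mu^\star-e_v$. So either $g_a\le e_v/\eta$, or the interval of $a$ approaches $\mu^\star$. By (\ref{eq:Z}), these rounds cost at most $W/\eta+(c_{GU}(\theta)+CK\xi)H$ in total.

\medskip\noindent
\underline{Rounds led by $l\ne a^\star$.} Let $N\le T$ be their number. Each is of at least one of the following kinds.
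\begin{itemize}
\item The round is forced. There are at most $N/2+1$ such rounds.
\item $e_v\ge\delta$. There are at most $W/\delta$ such rounds.
\item $\hat\mu_l(n)\ge\mu_l+\delta$. At the $j$-th round of the group, initialization and forcing ensure $t_l(n)\ge1+\lfloor(j-1)/\gamma\rfloor\ge j/\gamma$. By (\ref{eq:Z0}), $j\le\gamma Z/\delta^2$.
\item None of the above. Then some neighbor of $l$ has index above $\mu_l+2\delta$, and so does the selected pair $a$. But $\hat\mu_a(n)\le\hat\mu_l(n)<\mu_l+\delta$, so Pinsker's inequality gives $2\delta^2t_a(n)\le f(v)\le f(N+CK)$.
\end{itemize}
Therefore
\[
\frac N2\le1+\frac W\delta+\frac{\gamma Z}{\delta^2}+\frac{CK\,f(N+CK)}{2\delta^2}.
\]
Since $f(n)=o(n)$, the last term is at most $N/4$ plus a constant depending only on $CK$ and $\delta$. Hence $\EE[N]$ is bounded uniformly in $T$.

Summing over the groups gives $\limsup_T R(T)/\log T\le(c_{GU}(\theta)+CK\xi)/(1-\xi)$. Now let $\xi\to0$. \ep

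\section*{Two deviation results}

We use Ville's inequality \cite{Ville}: a non-negative supermartingale $(M_s)_{s\ge0}$ with $M_0=1$ satisfies $\PP[\sup_sM_s>u]\le1/u$ for all $u>0$.

Consider one i.i.d.\ Bernoulli sequence with mean $\theta\in[0,1]$, and let $S_s$ be its number of successes in the first $s$ trials. The likelihood $L_s(y)=y^{S_s}(1-y)^{s-S_s}$ is log-concave on $[0,1]$ and is largest at $p_s=S_s/s$. Since $sI(p_s,y)=\log(L_s(p_s)/L_s(y))$, the confidence interval for $\theta$ is
\[
J(s,z)=\{y\in[0,1]:\ L_s(y)\ge e^{-z}L_s(p_s)\}.
\]
For the sequence of a pair $a$, we have $J_a(s,z)=r_aJ(s,z)$.

\medskip
\begin{lemma}\label{lem:miss}
For every $z\ge0$, $\ \EE\big[\sup_{s\ge1}\dist(\theta,J(s,z))\big]\le(1+z)e^{-z}$.
\end{lemma}

\medskip
\bp If $\theta\in\{0,1\}$, the distance is almost surely zero. Otherwise
\[
M_s=\int_0^1\frac{L_s(y)}{L_s(\theta)}\,dy
\]
is a martingale with $M_0=1$. Suppose that $J(s,z)$ misses $\theta$ by $d>0$. By symmetry, we may assume that its right endpoint is $\theta-d\ge p_s$. By log-concavity, shifting two points to the right by $d$ can only increase the ratio of the left value to the right value:
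\[
\frac{L_s(p_s+d)}{L_s(\theta)}\ge\frac{L_s(p_s)}{L_s(\theta-d)}=e^z .
\]
So the integrand is at least $e^z$ on $[p_s,p_s+d]$, and $d\le e^{-z}M_s$. By Ville's inequality, the expectation is at most $\int_0^1\min\{1,e^{-z}/u\}\,du=(1+z)e^{-z}$. \ep

\medskip
\begin{lemma}\label{lem:exit}
For every $\xi\in(0,1/2]$ there is an $\eta\in(0,\xi]$, depending only on $\xi$, with the following property. For every $\theta\in[0,1]$ and every real $x\ne\theta$, there is a random variable $Z\ge0$ with $\EE[Z]\le1/\eta$ such that, almost surely, for all $s\ge1$ and $z\ge0$,
\[
(1-\xi)\,s\,\min\{I(\theta,x),\,|x-\theta|/\xi\}\le z+Z
\]
whenever $J(s,z)$ contains a point $q$ with $(q-\theta)/(x-\theta)\ge1-\eta$.
\end{lemma}

\medskip
\bp Let $w_0=e^{-1-2/\xi}$, and take $\eta\in(0,\xi]$ so small that
\begin{equation}\label{eq:eta}
(1-\eta)^3\,w_0^{\eta}\,(1+\eta/w_0)^{-2}\ge1-\xi .
\end{equation}
By symmetry assume $x>\theta$. The condition on $q$ is then $q\ge y$, where $y=\eta\theta+(1-\eta)x$.

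We first move $x$ away from $1$. If $x-\theta>2(1-\theta)$, then $y>1$ and there is nothing to prove. Otherwise $\theta<1$, and since $\theta\log\theta\ge\theta-1$, the point $x_0=1-w_0(1-\theta)$ satisfies
\[
I(\theta,x_0)\ge\theta\log\theta+(1-\theta)(1+2/\xi)\ge2(1-\theta)/\xi\ge(x-\theta)/\xi .
\]
Lowering $x$ lowers $y$. It therefore suffices to prove $(1-\xi)sI(\theta,x)\le z+Z$ when $x\le x_0$.

In that case $w=L_1(x)/L_1(\theta)$ satisfies $w\ge w_0$, $\EE[w]\le1$ and $\EE[\log w]=-I(\theta,x)$. Let $\kappa=\eta(1-\xi)$. For $u\ge w_0$, write $\bar u=\eta+(1-\eta)u$ and $h(u)=\bar u^{\eta}-\kappa\log u$. As $\bar u\ge w_0$ and $\bar u/u\le1+\eta/w_0$, (\ref{eq:eta}) gives
\[
u^2h''(u)=\kappa-\eta(1-\eta)^3\,\bar u^{\eta}(u/\bar u)^2\le0 .
\]
So $h$ lies below its tangent at $1$, whose slope is $\eta(\xi-\eta)\ge0$. Hence $\EE[h(w)]\le h(1)=1$, that is,
\[
\EE[\bar w^{\eta}]\le1-\kappa I(\theta,x)\le e^{-\kappa I(\theta,x)}.
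\]
Since $\bar w=L_1(y)/L_1(\theta)$, the process
\[
M_s=\big(L_s(y)/L_s(\theta)\big)^{\eta}\,e^{\kappa sI(\theta,x)}
\]
is a supermartingale with $M_0=1$. By Ville's inequality, $Z=\eta^{-1}\log\sup_{s\ge0}M_s\ge0$ has mean at most $1/\eta$.

Finally, let $q\in J(s,z)$ with $q\ge y$. As $y$ lies between $\theta$ and $q$, log-concavity gives $L_s(y)\ge\min\{L_s(\theta),L_s(q)\}\ge e^{-z}L_s(\theta)$. Thus $Z\ge\eta^{-1}\log M_s\ge(1-\xi)sI(\theta,x)-z$. \ep

\end{document}
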